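# The Effective Number of Candidates in Model Averaging for the Varying-Coefficient Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Assigning each of $p$ covariates to the linear part, the varying part, or neither, with both parts nonempty, gives $M=3^p-2^{p+1}+1$ varying-coefficient partially linear models. We study convex averages of their profile least-squares fits under a common bandwidth. The best average and the Mallows average never need more than $N=(p+2)2^{p-1}-2p-2$ models, and this number is exact. For every fixed $p\ge3$, we construct smooth, nearly collinear designs in which every average of $N-1$ models is asymptotically worse than the best average by an arbitrarily large factor. For fixed $p$ and generic bounded designs, the excess loss of the feasible Mallows estimator is asymptotically dominated by $\bar\sigma^2\chi^2_{N-1}$, where $\bar\sigma^2$ bounds the error variance. In our examples, which have normal errors, this law is attained, and no weight choice improves on it in the local minimax sense. If the second moments of the covariates do not depend on the effect modifier, the worst-case number of models needed asymptotically lies between $\lfloor p^2/4\rfloor+1$ and $p(p+1)/2$.

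**KEYWORDS:** Excess loss; Local asymptotic minimax bound; Mallows criterion; Model screening; Varying-coefficient partially linear model

## 1. Introduction

The varying-coefficient partially linear model (VCPLM) holds some regression coefficients constant and lets the others change smoothly with an effect modifier (Li et al. 2002; Fan and Huang 2005). Its user must decide both which covariates to include and which of them to give varying coefficients. With $p$ covariates, these two decisions produce about $3^p$ models.

Zhu, Wan, Zhang, and Zou (2019), hereafter ZWZZ, proposed averaging over both decisions. Building on Hansen (2007), Wan, Zhang, and Zou (2010), and Liu and Okui (2013), they chose the weights by a Mallows-type criterion. They proved that the loss of the resulting VCPLMA estimator, divided by that of the best average, tends to one. Their theorems do not quantify the difference between the two losses. They also left open whether the list of models can usefully be screened, and suggested that discarding the poorest models might help.

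Both questions have been studied for other candidate sets. For $M$ affine estimators with bounded operator norms and sub-Gaussian errors of known variance, Peng (2026) sharpened a result of Bellec (2018) by bounding the excess sum of squared errors of Mallows averaging by a multiple of $\sigma^2M$. As in Tsybakov (2003), this order is minimax for $M\le\sqrt n$ when the candidates can be chosen freely. That lower bound does not apply to the VCPLM, where exponentially many fits come from the same $p$ covariates.

Screening before averaging was advocated by Yuan and Yang (2005). For linear regression, Zhu et al. (2023) reduced all-subset averaging to a problem with at most $p$ weights through a singular value decomposition. Cui and Yang (2026) stressed that individually poor models can improve an average. They also showed that short lists retain much of the averaging gain under orthogonal designs, and a positive fraction of it under a correlated design.

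The object of this article is to determine how much the two decisions cost in the worst case. For the candidate set in ZWZZ's data analysis, extended to $p$ covariates, both answers are given by
$$N=(p+2)2^{p-1}-2p-2 .$$
Keeping $N$ suitably chosen models always suffices, whereas keeping $N-1$ can inflate the loss by an arbitrary factor. For fixed $p$ and generic designs, the excess loss is asymptotically at most the variance bound times $\chi^2_{N-1}$, and on an open set of designs no weight choice does better in the local minimax sense. With four covariates, 38 of the 50 models may therefore be needed, and the excess loss can have 37 degrees of freedom. For normal errors with known covariance, we also replace $M$ by $N$ in the finite-sample bound of Peng (2026), for any $p$.

The upper bounds start from an elementary dimension count. The main work is to show that the count is attained. Many candidates are nested in others, and one might expect the best average to ignore most of them. We construct designs in which it puts positive weight on all of them, and in which no $N-1$ of them can approximate it.

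Section 2 describes the model and the fits. Section 3 defines $N$ and gives the finite-sample bounds. Sections 4 and 5 treat screening and the excess loss, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model Set-Up and Estimation

We observe $(y_i,x_i,t_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$, $t_i\in[0,1]$, and
$$y_i=\mu_i+\epsilon_i .$$
The mean $\mu_i$ may involve covariates other than $x_i$. Given the design and the means, the errors are independent and centered, with covariance matrix $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Write $Y$, $\boldsymbol\mu$, $\boldsymbol\epsilon$ for the sample vectors and $X$ for the covariate matrix. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $p\ge3$, and let $r\in\{1,\dots,p-1\}$ be the largest permitted number of varying coefficients. Put
$$\mathcal V=\{V\subset\{1,\dots,p\}:1\le|V|\le r\},\qquad \mathcal M=\{(J,V):V\in\mathcal V,\ \emptyset\ne J\subset V^c\},$$
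and $M=|\mathcal M|$. Candidate $m=(J,V)$ has regression function $x_J^\top\beta+x_V^\top a(t)$. The case $p=4$, $r=3$ gives the 50 models of ZWZZ's Designs 3–6 and of their application.

Let $K$ be a kernel, $h$ a common bandwidth, $u_{il}=(t_l-t_i)/h$, and $d_{il}=(x_{lV}^\top,u_{il}x_{lV}^\top)^\top$. The local linear smoother for $V$ has entries
$$(A_V)_{il}=(x_{iV}^\top,0^\top)\Big\{\sum_{k=1}^nK(u_{ik})d_{ik}d_{ik}^\top\Big\}^{-1}K(u_{il})d_{il}.$$
Profile least squares regresses $(I-A_V)Y$ on $(I-A_V)X_J$. Let $\hat P_m$ be the projection matrix of this regression, and let $\hat\beta_m\in\mathbb R^{V^c}$ be its coefficient vector, padded with zeros outside $J$. The fit is
$$\hat\mu_m=A_VY+(I-A_V)X_{V^c}\hat\beta_m=P_mY,\qquad P_m=A_V+\hat P_m(I-A_V).\tag{1}$$

## 3. Model Averaging and the Effective Number of Candidates

Let $\mathcal H$ be the unit simplex of $\mathbb R^M$. Write $P(w)=\sum_mw_mP_m$ and $\hat\mu(w)=P(w)Y$. The loss and the excess loss are
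$$L_n(w)=\|\hat\mu(w)-\boldsymbol\mu\|^2,\qquad \Delta_n(w)=L_n(w)-\min_{v\in\mathcal H}L_n(v).$$
ZWZZ's weights $\hat w$ minimize
$$C_n(w)=\|Y-\hat\mu(w)\|^2+2\,\mathrm{tr}\{P(w)\Omega\}$$
over $\mathcal H$. Their feasible weights $\tilde w$ minimize $\hat C_n$, in which $\Omega$ is replaced by the diagonal matrix $\hat\Omega$ of squared residuals from a largest candidate.

By (1), the fits sharing a set $V$ lie in an affine space of dimension at most $p-|V|$. When $|V|=p-1$, there is only one such fit. This leads to the *effective number of candidates*
$$N=\sum_{V\in\mathcal V}N_V,\qquad N_V=\begin{cases}p-|V|+1,&|V|\le p-2,\\ 1,&|V|=p-1.\end{cases}$$
For $r=p-1$, this is the number stated in the introduction. For fixed $r$, it is of order $p^{r+1}$, although $M$ is exponential in $p$.

**Theorem 1.** Fix any $n$, $p$, $r$, any $\boldsymbol\mu$, and any design for which the fits exist.

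(a) Each of $L_n$, $C_n$, and $\hat C_n$ has a minimizer over $\mathcal H$ with at most $N$ nonzero entries.

(b) Let $\boldsymbol\epsilon\sim\mathcal N(0,\Omega)$ with $\max_i\sigma_i^2\le\bar\sigma^2$, and put $\Lambda=\max(1,\max_V\|A_V\|)$. There is an absolute constant $C$ such that, for all $u\ge0$,
$$\Pr\{\Delta_n(\hat w)>C\Lambda\bar\sigma^2(N+u)\}\le5e^{-u}.$$

Part (b) allows correctly specified candidates and a growing $p$. When $r=p-1$, the ratio $N/M$ is of order $p(2/3)^p$.

## 4. Limits of Model Screening

From now on $p$ and $r$ are fixed and $n\to\infty$. We use the following conditions.

*Condition (D.1).* The vectors $(\mu_i,x_i,t_i,\epsilon_i)$ are independent copies of $(\mu,x,t,\epsilon)$. The variables $\mu$ and $x$ are bounded, $E(\epsilon\mid\mu,x,t)=0$, and $E(\epsilon^2\mid\mu,x,t)\le\bar\sigma^2$.

*Condition (D.2).* The density $f$ of $t$ is continuous and positive on $[0,1]$. The functions $\Sigma(t)=E(xx^\top\mid t)$ and $E(x\mu\mid t)$ are continuous, and $\Sigma(t)$ is positive definite.

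*Condition (D.3).* The kernel is a bounded symmetric density with compact support, $h\to0$, and $nh^2\to\infty$.

Under these conditions $\mu=x^\top\alpha(t)+\nu$, where $\alpha$ is continuous and $E(x\nu\mid t)=0$. Let $\Pi_V$ be the $L^2$ projection onto the variables of the form $x_V^\top a(t)$. Put $e_{V0}=\mu-\Pi_V\mu$ and $e_{Vj}=x_j-\Pi_Vx_j$. The approximation error of candidate $m=(J,V)$ is
$$b_m=e_{V0}-\sum_{j\in J}\beta_{mj}e_{Vj},\tag{2}$$
where $\beta_m$ minimizes $Eb_m^2$ and is padded with zeros outside $J$.

Write $b(w)=\sum_mw_mb_m$ and $Q(w)=E\{b(w)^2\}$. Lemma A.1 shows that $L_n/n\to Q$ in probability, uniformly on $\mathcal H$. Let $\rho$ be the minimum of $Q$ over $\mathcal H$, and let $\rho_s$ be its minimum over the weights in $\mathcal H$ with at most $s$ nonzero entries.

Since $b_m$ is the residual of an orthogonal projection of $\mu$,
$$E\{\mu\,b(w)\}=\sum_mw_mEb_m^2.\tag{3}$$
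Following Maurey's argument (Pisier 1981), draw $s$ candidates independently from the optimal weights and average them. By (3) and the Cauchy–Schwarz inequality,
$$\rho_s\le\rho+\{(\rho\,E\mu^2)^{1/2}-\rho\}/s.\tag{4}$$
In particular, $\rho_1\le\sqrt\rho$ when $E\mu^2=1$.

By a *smooth example* we mean the process
$$t\sim U[0,1],\qquad x=\Sigma(t)^{1/2}z,\qquad \mu=x^\top\alpha(t),\qquad\epsilon\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$
Here $\Sigma$ and $\alpha$ are infinitely differentiable, $\Sigma$ is positive definite, $z$ is uniform on $[-\sqrt3,\sqrt3]^p$, and $t$, $z$, $\epsilon$ are independent.

**Theorem 2.** There is $c=c(p,r)>0$ with the following property. For every $\eta>0$, some smooth example has $E\mu^2=1$, $0<\rho<\eta$, and:

(a) $\rho_{N-1}\ge c\sqrt\rho$;

(b) a unique candidate maximizes $Eb_m^2$, and $Q(w)\ge c\sqrt\rho$ for every $w\in\mathcal H$ that gives this candidate zero weight.

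Theorem 2 applies to every screening rule, including one that knows $\mu$. If the rule keeps fewer than $N$ models, or drops the poorest one, then any subsequent weights $w$ satisfy
$$\frac{L_n(w)}{\min_{v\in\mathcal H}L_n(v)}\ge \frac{c}{\sqrt\rho}-o_p(1).$$
By (4), the power of $\rho$ is sharp. In these examples the best average of $N-1$ models is within a factor $1/c$ of the best single model, while $N$ models attain the optimum.

*Remark 1.* If $h\asymp n^{-1/5}$ and $K(0)>0$, these examples satisfy ZWZZ's Conditions (C.1)–(C.9), with (C.6) holding with probability tending to one. Indeed, by Lemma A.1 the minimum risk and all candidate risks are of order $n$, which gives (C.2) and (C.9). The same lemma gives (C.6), and the other conditions are immediate. As ZWZZ assume, no candidate is correct; the model with $p$ varying coefficients is not in $\mathcal M$.

The construction uses correlations that change with $t$. ZWZZ's conditions permit this, although their Lemma A.1 is written for a constant second-moment matrix. The next theorem treats the constant case.

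**Theorem 3.** (a) Under (D.1) and (D.2), if $\Sigma(t)$ is constant, then $\rho_{p(p+1)/2}=\rho$.

(b) Let $q=\min(r,\lfloor p/2\rfloor)$. There is $c=c(p,r)>0$ such that, for every $\eta>0$, some smooth example with $x$ independent of $t$ has $E\mu^2=1$, $0<\rho<\eta$, and $\rho_{q(p-q)}\ge c\sqrt\rho$.

In linear regression all fits lie in a space of dimension $p$, so a list of order $p$ suffices. For $r=p-1$, Theorem 3 shows that varying coefficients raise the required order to $p^2$. Theorem 2 shows that dependence between $x$ and $t$ raises it to $p2^p$. Table 1 gives some values.

**Table 1.** Worst-case number of models needed to attain $\rho$ when $r=p-1$.

| $p$ | Candidates, $M$ | Needed in general, $N$ | Needed for constant $\Sigma$ |
|---|---|---|---|
| 3 | 12 | 12 | 3 to 6 |
| 4 | 50 | 38 | 5 to 10 |
| 5 | 180 | 100 | 7 to 15 |
| 10 | 57,002 | 6,122 | 26 to 55 |

## 5. Exact Excess Loss of the VCPLMA Estimator

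Some linear relations among the $b_m$ are forced by the algebra of least squares. For a positive definite matrix $G$ and a vector $g$, both indexed by $V^c$, let $\beta_J(G,g)$ be $G_{JJ}^{-1}g_J$ padded with zeros. Call $\mathcal S\subset\mathcal M$ *free* if, for each $V$, some $(G,g)$ makes the vectors $(1,\beta_J(G,g))$, $(J,V)\in\mathcal S$, linearly independent. Free sets have at most $N$ elements. Taking $G=I$ and $g=(1,\dots,1)^\top$ shows that this size is attained.

Call a process *regular* if $\{b_m:m\in\mathcal S\}$ is linearly independent for every free $\mathcal S$, so that only the forced relations hold. Call it *saturated* if the $b_m$ span a space of dimension $N$ and $Q$ has a minimizer over $\mathcal H$ with all entries positive.

**Proposition 1.** (a) Fix $f$ and $E\nu^2$. Among continuous pairs $(\Sigma,\alpha)$ with $\Sigma$ positive definite, the regular pairs are open and dense in the uniform norm.

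(b) The examples in Theorem 2 can be chosen regular and saturated. Both properties persist under small uniform perturbations of $(\Sigma,\alpha)$.

**Theorem 4.** Let (D.1)–(D.3) hold and let the process be regular. Then, for every $u>0$,
$$\limsup_{n\to\infty}\Pr\{\Delta_n(\tilde w)>u\}\le\Pr(\bar\sigma^2\chi^2_{N-1}>u).$$
If the process is also saturated and the conditional error variance is a constant $\sigma^2$, then
$$\Delta_n(\tilde w)\xrightarrow{d}\sigma^2\chi^2_{N-1}.\tag{5}$$
The same statements hold for $\hat w$.

Regularity and (3) imply $\rho>0$. For regular processes, the loss ratio studied by ZWZZ is therefore $1+O_p(n^{-1})$, and two error moments suffice. We now show that (5) cannot be improved.

Fix a regular and saturated smooth example. Let $g_1,\dots,g_{N-1}$ be an orthonormal basis of the span of the differences $b_m-b_l$. For $\theta\in\mathbb R^{N-1}$, replace the mean by
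$$\mu_\theta=\mu+n^{-1/2}\sum_{k=1}^{N-1}\theta_kg_k .$$
Each $g_k$ has the form $x^\top a_k(t)$ with $a_k$ smooth, so these are again smooth examples.

**Theorem 5.** Let (D.3) hold in this setting. Let $\bar w_n\in\mathcal H$ be any data-based weights, which may use full knowledge of the process apart from $\theta$. For every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
$$\sup_{\Theta}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}E_\theta\,\ell\{\Delta_n(\bar w_n)\}\ \ge\ E\,\ell(\sigma^2\chi^2_{N-1}),$$
where the supremum is over finite sets $\Theta\subset\mathbb R^{N-1}$. Moreover, (5) holds under every fixed $\theta$, so $\tilde w$ attains the bound when $\ell$ is bounded.

Taking $\ell(u)=u$ shows that every weight choice has local worst-case expected excess loss at least $\sigma^2(N-1)$. This equals $37\sigma^2$ for ZWZZ's 50 models.

*Remark 2.* Regularity fails when a candidate is correct, and it can fail under exact restrictions such as a constant $\Sigma$. We claim no limit law in those cases. Theorem 1(b) still applies to them when the errors are normal and $\Omega$ is known.

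## 6. Concluding Remarks

One integer determines both the worst-case length of a screened list and the generic worst-case cost of estimating the weights. For $r=p-1$, there are about $2^p$ choices of the varying part. The further choice of the linear part multiplies the number of models by about $(3/2)^p$, but it multiplies their effective number by only about $p/2$.

Our lower bounds use nearly collinear covariates, and they do not say that screening is harmful in typical data. By (4), a suitable list loses little once its length greatly exceeds $(E\mu^2/\rho)^{1/2}$. Three questions remain open: the exact count for constant $\Sigma$, the count under a bound on the condition number of $\Sigma(t)$, and the limit law of the excess loss when $p$ grows with $n$.

## Appendix: Proofs of Results

### A.1 Preliminary Results

Let $\hat T$ be the matrix with one block of rows for each $V$, whose column $m=(J,V)$ contains $(1,\hat\beta_m)$ in block $V$ and zeros elsewhere. Its rank is at most $N$. By (1), both $\sum_mv_m\hat\mu_m$ and $\sum_mv_m$ are linear functions of $\hat Tv$. Hence the fits have affine dimension at most $N-1$. The same holds for the $b_m$, by (2) and the analogous matrix $T_\beta$.

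Suppose that $w$ minimizes $\|Y-\hat\mu(w)\|^2+2d^\top w$ over $\mathcal H$. Let $w'\in\mathcal H$ and $z=\hat\mu(w)-\hat\mu(w')$. By first-order optimality, the criterion at $w'$ exceeds its minimum by at least $\|z\|^2$. Expanding gives the standard inequality (cf. Bellec 2018; Peng 2026)
$$L_n(w)-L_n(w')\le2\boldsymbol\epsilon^\top z-\|z\|^2+2d^\top(w'-w).\tag{A.1}$$

Let $\mathbf b_m$ be the vector of sample values of $b_m$, and put $\hat b_m=\boldsymbol\mu-\hat\mu_m$.

**Lemma A.1.** Under (D.1)–(D.3), there is a constant $C$ such that, with probability tending to one, all fits exist and
$$\|P_m\|\le C,\qquad\|P_m\|_F^2\le C/h,\qquad\max_i|(P_m)_{ii}|\le C/(nh).$$
If $K(0)>0$, then also $\mathrm{tr}P_m\ge1/(Ch)$ with probability tending to one. Furthermore,
$$\|\hat b_m-\mathbf b_m\|^2=o_p(n),\quad\boldsymbol\epsilon^\top(\hat b_m-\mathbf b_m)=o_p(\sqrt n),\quad|\mathrm{tr}(P_m\Omega)|+|\mathrm{tr}(P_m\hat\Omega)|=O_p(1/h).\tag{A.2}$$
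Both $L_n/n$ and its conditional expectation converge in probability to $Q$, uniformly on $\mathcal H$.

*Proof.* Let $v$ be a bounded variable with $E(v\mid t)$ continuous, and let $k\in\{0,1,2\}$. Since $nh/\log n\to\infty$, Bernstein's inequality given $t_i$ and a union bound yield
$$\max_i\Big|\frac1{nh}\sum_lK(u_{il})u_{il}^kv_l-f(t_i)E(v\mid t=t_i)\int_{-t_i/h}^{(1-t_i)/h}K(u)u^k\,du\Big|=o_p(1).$$
For small $h$, the range of integration contains the positive or the negative half of the support of $K$. The $2\times2$ matrices of these kernel moments are therefore uniformly positive definite.

Apply the display to $1$, $x_jx_{j'}$, and $x_j\mu$. It follows that
$$\max_i|(A_V\mathbf v)_i-(\Pi_Vv)_i|=o_p(1)\qquad\text{for }v\in\{\mu,x_1,\dots,x_p\}.$$
It also follows that, with probability tending to one,
$$|(A_V)_{il}|\le \frac{CK(u_{il})}{nh},\qquad (A_V)_{ii}\ge \frac{K(0)\|x_{iV}\|^2}{Cnh},$$
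and the absolute row and column sums of $A_V$ are bounded.

The Gram matrix of $\{e_{Vj}:j\notin V\}$ is the expectation of a Schur complement of $\Sigma(t)$, so it is positive definite. Consequently $\|(I-P_m)\boldsymbol\mu-\mathbf b_m\|^2=o_p(n)$. Also, with probability tending to one, the entries of $\hat P_m$ and of $\hat P_m(I-A_V)$ are bounded by $C/n$. This proves the bounds on $P_m$.

Next, $\|P_m\boldsymbol\epsilon\|^2=O_p(1/h)$. The diagonal part of $\boldsymbol\epsilon^\top P_m\boldsymbol\epsilon$ is $O_p(1/h)$, and its off-diagonal part has conditional mean zero and variance at most $2\bar\sigma^4\|P_m\|_F^2$. The variable $\boldsymbol\epsilon^\top\{(I-P_m)\boldsymbol\mu-\mathbf b_m\}$ has conditional mean zero and variance $o_p(n)$. Since $1/h=o(\sqrt n)$, the first two claims in (A.2) follow. The third follows from the bound on the diagonal of $P_m$ and from $\mathrm{tr}\hat\Omega=O_p(n)$. The law of large numbers gives the last assertion. ∎

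The definition of saturation makes sense for any $M$ vectors in an inner product space.

**Lemma A.2.** Consider families of $M$ vectors with affine dimension at most $N-1$. If one such family is saturated, then so is every such family with a sufficiently close Gram matrix. The minimizing weights can be chosen uniformly bounded away from zero.

*Proof.* A strictly positive minimizer minimizes the norm over the whole affine hull. Choose $N$ linearly independent members. They remain independent in nearby families, and so generate the affine hull there. Hold the other weights fixed, and minimize over these $N$ weights subject to total weight one. This strictly convex quadratic problem ranges over the whole affine hull, and its solution is continuous in the Gram matrix. ∎

### A.2 Proof of Theorem 1

(a) Let $w'$ be a minimizer. On the polytope $\{w\ge0:\hat Tw=\hat Tw'\}\subset\mathcal H$, the fit is constant and the objective is affine. Some vertex is therefore a minimizer, and a vertex has at most $\mathrm{rank}(\hat T)\le N$ nonzero entries.

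(b) We first separate the linear parts of the fits, and then localize in the spirit of Peng (2026). Rescale so that $\bar\sigma=1$.

Let $\Pi$ project onto the span of all $A_V\boldsymbol\mu$ and all columns of $(I-A_V)X_{V^c}$. This nonrandom space has dimension at most $N+p\le2N$. Let $w^*$ minimize $L_n$, and put
$$A=\sum_{m=(J,V)}(\hat w_m-w^*_m)A_V,\qquad B=(I-\Pi)A .$$
Then $\|B\|\le\|A\|\le2\Lambda$, and $z=\hat\mu(\hat w)-\hat\mu(w^*)$ satisfies $(I-\Pi)z=B\boldsymbol\epsilon$. Bounding each trace by rank times norm gives
$$\big|\mathrm{tr}[\{P(\hat w)-P(w^*)-B\}\Omega]\big|\le4\Lambda N+4\Lambda p\le8\Lambda N .$$
With $Z(B)=\boldsymbol\epsilon^\top B\boldsymbol\epsilon-\mathrm{tr}(B\Omega)$, inequality (A.1) now yields
$$\Delta_n(\hat w)\le\|\Pi\boldsymbol\epsilon\|^2+16\Lambda N+2Z(B)-\|B\boldsymbol\epsilon\|^2.\tag{A.3}$$

For a standard normal vector $\zeta$ and a fixed square matrix $S$, each of the inequalities
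$$\big|\|S\zeta\|-\|S\|_F\big|\le\|S\|(1+\sqrt{2v}),\qquad|\zeta^\top S\zeta-\mathrm{tr}S|\le C(\|S\|_F\sqrt v+\|S\|v)$$
holds with probability at least $1-2e^{-v}$. The first follows from Gaussian concentration and the Gaussian Poincaré inequality (Boucheron, Lugosi, and Massart 2013). The second is the Hanson–Wright inequality (Rudelson and Vershynin 2013).

Put $v=3N+u$, $\tau=40\Lambda\sqrt v$, and $|S|_\Omega=\|S\Omega^{1/2}\|_F$. The matrices $(I-\Pi)A_V$ span a space of dimension at most $N$. In this space,
$$\mathcal G=\{S:\|S\|\le2\Lambda,\ |S|_\Omega\le\tau\}$$
is the unit ball of a norm. It has a $1/8$-net in that norm with at most $17^N\le e^{3N}$ points. With probability at least $1-5e^{-u}$, we have $\|\Pi\boldsymbol\epsilon\|^2\le Cv$, and every net point satisfies
$$\big|\|S\boldsymbol\epsilon\|-|S|_\Omega\big|\le\tau/8,\qquad|Z(S)|\le C\Lambda v.$$

The supremum of a seminorm over $\mathcal G$ is at most $8/7$ times its maximum over the net. Thus $|Z(S)|\le C'\Lambda v$ and $\|S\boldsymbol\epsilon\|\le9\tau/7$ on $\mathcal G$. If $S\in\mathcal G$ and $|S|_\Omega=\tau$, comparison with the nearest net point gives $\|S\boldsymbol\epsilon\|\ge3\tau/4-9\tau/56\ge\tau/2$.

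If $B\in\mathcal G$, the last two terms of (A.3) sum to at most $2C'\Lambda v$. Otherwise $B=aS$ with $a>1$, $S\in\mathcal G$, and $|S|_\Omega=\tau$. The two terms then sum to at most $2aC'\Lambda v-a^2\tau^2/4\le C''v$. ∎

### A.3 Proof of Theorem 2

We divide the range of $t$ into cells. In each cell, the leading approximation errors will cancel only if the weights satisfy one prescribed linear equation.

*Step 1: The equations.* For $v\in\mathbb R^M$, $V\in\mathcal V$, and $j\notin V$, put
$$v(V)=\sum_Jv_{(J,V)},\qquad v(V,j)=\sum_{J\ni j}v_{(J,V)},$$
and let $Tv$ list these numbers. The map $T$ has rank $N$, because when $|V^c|\ge2$ the singletons $J$ and one pair give $|V^c|+1$ independent columns.

Choose a strictly positive $w^0\in\mathcal H$ such that $Tw^0$ is not in the span of any $N-1$ columns of $T$, and such that
$$\sum_{j\ge3}w^0(\{1\},j)<w^0(\{1\})<\sum_{V\not\ni1}w^0(V).\tag{A.4}$$
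The first requirement excludes finitely many proper subspaces. The second holds near the vector with weight $1/3$ on $m_0=(\{2\},\{1\})$ and weight $2/3$ on $(\{1\},\{2\})$. Hence $w^0$ exists.

A *cell* is a triple $\omega=(B,j,k)$ with $B\in\mathcal V$, $j\notin B$, and $k\in\{0,1\}$. Put $B'=\{j\}$ if $k=0$, and $B'=B^c$ if $k=1$. With sums over $V\in\mathcal V$, define
$$S_\omega(v)=\sum_{V\subset B}\{v(V)-k\,v(V,j)\},\qquad S'_\omega(v)=\sum_{V\subset B'}v(V).$$
Both are positive at $w^0$, since $p\ge3$. Put
$$\kappa_\omega=S_\omega(w^0)/S'_\omega(w^0),\qquad U_\omega=S_\omega-\kappa_\omega S'_\omega .$$
We claim that
$$U_\omega(v)=0\text{ for all }\omega\quad\Longleftrightarrow\quad Tv\in\mathbb R\,Tw^0.\tag{A.5}$$

The implication from right to left is clear. For the converse, the cells $(\{i\},j,0)$ show that $v(\{i\})/w^0(\{i\})$ does not depend on $i$. After subtracting a multiple of $w^0$, we may assume that all $v(\{i\})$ vanish. The cells $(B,j,0)$ then give $\sum_{V\subset B}v(V)=0$ for every $B\in\mathcal V$. By induction on $|V|$, all $v(V)$ vanish. The cells $(B,j,1)$ now give $\sum_{V\subset B}v(V,j)=0$, and a second induction gives $v(V,j)=0$. This proves (A.5).

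Let $\mathcal H_0$ be the compact set of $w\in\mathcal H$ that have at most $N-1$ nonzero entries or have $w_{m_0}=0$. If $w\in\mathcal H$ solves all the equations, then $Tw=Tw^0$. Such a $w$ has at least $N$ nonzero entries. It also has $w_{m_0}>0$ by the first inequality in (A.4), because every other candidate with $V=\{1\}$ has some $j\ge3$ in $J$. Thus no $w\in\mathcal H_0$ solves all the equations.

Let $U_{\omega m}$ be the coefficient of $v_m$ in $U_\omega(v)$. The $p-2$ cells $(\{1\},j,1)$ with $j\ge3$ have $\kappa_\omega<1$, by the second inequality in (A.4). The sum of $U_{\omega m}^2$ over these cells is therefore $p-2$ for $m=m_0$ and smaller for every other $m$. Give these cells equal probabilities $\pi_\omega$, and give the remaining cells sufficiently small positive probabilities. Then $\sum_\omega\pi_\omega U_{\omega m}^2$ is uniquely maximized at $m_0$. All choices so far depend only on $p$ and $r$.

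*Step 2: The design.* Let $t$ be uniform, and split $[0,1]$ into intervals of lengths $\pi_\omega$, one for each cell. Let $\varphi,\psi,\zeta_1,\dots,\zeta_p$ be independent random signs, independent of $t$. For $\delta,\tau>0$, define on cell $\omega=(B,j,k)$
$$x_i=s_i(\varphi+\delta a_i\psi+\tau\zeta_i),\qquad a_i=\begin{cases}1,&i\in B,\\-\kappa_\omega,&i\in B',\\0,&\text{otherwise.}\end{cases}$$
Here $s_i=\tau$, except that $s_j=1/(1+\kappa_\omega)$ when $k=1$. Let $\mu$ be the projection of $\varphi$ on the variables $x^\top a(t)$. Then $\Sigma$ and $\alpha$ are step functions, and $\Sigma$ is positive definite.

Fix $\delta$ and let $\tau\to0$. Within a cell, the projection of any element of $\mathrm{span}(\varphi,\psi)$ on $\mathrm{span}(x_i:i\in V)$ tends to its projection on $\mathrm{span}(\varphi+\delta a_i\psi:i\in V)$. Indeed, its component in the latter space is within $O(\tau)$ of the former, and its remaining component is orthogonal to every $x_i$ with $i\in V$. Two distinct loadings $a_i$ span the whole plane, so $\mu\to\varphi$ in $L^2$.

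The residual of $\varphi$ on $\varphi+\delta a\psi$ is
$$\gamma(a)=\frac{\delta a(\delta a\varphi-\psi)}{1+\delta^2a^2}.$$
Hence, on cell $\omega$, the variable $e_{V0}$ tends to $\gamma(1)$ if $V\subset B$, to $\gamma(-\kappa_\omega)$ if $V\subset B'$, and to zero otherwise.

Now let $j\notin V$. The variable $x_j$ tends to zero except on the cells $(B,j,1)$, where it tends to
$$\frac{\varphi-\delta\kappa_\omega\psi}{1+\kappa_\omega}=\varphi-\frac{\kappa_\omega}{1+\kappa_\omega}(\varphi+\delta\psi).$$
On such a cell, $e_{Vj}\to\gamma(1)$ if $V\subset B$. Otherwise $V$ meets $B'=B^c$, and $e_{Vj}\to0$.

For fixed $V$, the limits of the $e_{Vj}$, $j\notin V$, are thus nonzero and have disjoint supports. Each agrees on its support with the limit of $e_{V0}$. It follows that $\beta_{mj}\to1$ for $j\in J$. By (2), $b(v)$ tends in $L^2$ to the variable
$$b^\delta(v)=S_\omega(v)\gamma(1)+S'_\omega(v)\gamma(-\kappa_\omega)\quad\text{on cell }\omega.$$

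*Step 3: Small $\delta$.* Write $\|\cdot\|_2$ for the $L^2$ norm, and put $|Uv|^2=\sum_\omega\pi_\omega U_\omega(v)^2$. Since $\gamma(a)=-\delta a\psi+O(\delta^2)$,
$$\big|\|b^\delta(v)\|_2-\delta|Uv|\big|\le C\delta^2\|Tv\|.\tag{A.6}$$
By Step 1 and compactness, for all small $\delta$,
$$\|b^\delta(w^0)\|_2\le C_1\delta^2,\qquad\min_{w\in\mathcal H_0}\|b^\delta(w)\|_2\ge c_1\delta,\tag{A.7}$$
and $m_0$ uniquely maximizes $\|b_m^\delta\|_2$.

We next show that the family $\{b_m^\delta\}$ is saturated. If $\sum_mv_m=0$, then (A.5) and (A.6) give $\|b^\delta(v)\|_2\ge c_2\delta\|Tv\|$ for small $\delta$. The affine hull therefore has dimension exactly $N-1$.

Let $b^\delta(w^0+v)$, with $\sum_mv_m=0$, be the point of this hull nearest the origin. By orthogonality, $\|b^\delta(v)\|_2\le\|b^\delta(w^0)\|_2$, so $\|Tv\|=O(\delta)$. Replace $v$ by the shortest vector with the same image under $T$. Then $v=O(\delta)$, and $w^0+v$ is strictly positive for small $\delta$.

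Each $b_m^\delta$ is nonzero on the cells $(V,j,0)$. Identity (3) passes to the limit, so the nearest point is not the origin. The linear span therefore has dimension $N$, as required.

*Step 4: Smoothing.* Fix a small $\delta$. Take $\tau$ small, and then mollify the step functions $\Sigma$ and $\alpha$. The mollified functions are uniformly bounded and converge almost everywhere, and $\Sigma$ stays uniformly positive definite.

The Gram matrix of the $b_m$ depends only on $(\Sigma,\alpha)$. By Step 2 and dominated convergence, there is thus a smooth example whose Gram matrix is as close as we wish to that of the $b_m^\delta$, and whose $E\mu^2$ is as close as we wish to one. For a close enough approximation, (A.7) holds with $2C_1$ and $c_1/2$, and $m_0$ remains the unique poorest candidate. The example is saturated by Lemma A.2, and $\rho>0$ by (3).

Rescale $\alpha$ so that $E\mu^2=1$. Then $\rho\le C\delta^4$ and $\min_{\mathcal H_0}Q\ge c\delta^2$, with constants free of $\delta$. Taking $\delta$ small proves both parts. ∎

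### A.4 Proof of Theorem 3

(a) Put $z=\Sigma^{-1/2}x$, $\vartheta(t)=\Sigma^{1/2}\alpha(t)$, and $\bar\vartheta=E\vartheta(t)$. Let $R_S$ project $\mathbb R^p$ onto the orthogonal complement of the columns of $\Sigma^{1/2}$ indexed by $S$. Then
$$b_m=\nu+z^\top R_{J\cup V}\bar\vartheta+z^\top R_V\{\vartheta(t)-\bar\vartheta\}.\tag{A.8}$$
The three terms lie in mutually orthogonal spaces that do not depend on $m$. Moving the weight of each $(J,V)$ to $(V^c,V)$ removes the second term and leaves the others unchanged.

Since each $R_V$ is symmetric, the third terms span a space of dimension at most $p(p+1)/2$. If the point of their convex hull nearest the origin is nonzero, it lies in a supporting hyperplane. By Carathéodory's theorem it is then a mixture of at most $p(p+1)/2$ of them. If that point is zero, taking its inner product with $z^\top(\vartheta-\bar\vartheta)$ shows that one of the third terms is zero, and one model suffices.

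(b) Let $H=(I_q,G)$ be a $q\times p$ matrix whose $q\times q$ minors are all nonzero. Put $W_0=(0,I_{p-q})$ and $W=W_0-DH$, where the $(p-q)\times q$ matrix $D$ is chosen below. The matrix $(H^\top,W^\top)$ is invertible.

Take $(\Sigma,\alpha)$ from the process
$$x=H^\top\varphi+\delta W^\top\psi,\qquad\mu=\sum_{k=1}^q\varphi_k\sqrt2\cos(2\pi kt),$$
where $t$ is uniform, and $\varphi\in\mathbb R^q$ and $\psi\in\mathbb R^{p-q}$ consist of independent random signs, independent of $t$. Since $E\alpha(t)=0$, (A.8) shows that $b_m$ depends only on $V$. Explicitly,
$$Q(w)=\|I-HC(w)\|_F^2+\delta^2\|WC(w)\|_F^2,\qquad C(w)=\sum_{m=(J,V)}w_mC_V,$$
where $C_V$ minimizes $\|I-HC\|_F^2+\delta^2\|WC\|_F^2$ over the $p\times q$ matrices whose nonzero rows lie in $V$.

Let $\delta\to0$. If $|V|<q$, then $C_V$ stays bounded because $H_V$ is injective, and $Eb_m^2\ge1$ because $HC_V$ has rank less than $q$.

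If $|V|\ge q$, let $C_V^0$ be any right inverse of $H$ supported on $V$. Comparison with such inverses shows that $C_V$ stays bounded, that $HC_V\to I$, and that $WC_V$ tends to the shortest matrix $WC$ among them. This limit is
$$Z_V=\Gamma_V(W_0C_V^0-D).$$
Here $\Gamma_V$ projects onto the orthogonal complement of $W_0\mathcal K_V$, and $\mathcal K_V$ is the space of null vectors of $H$ supported on $V$. If $|V|=q$, then $\Gamma_V=I$, and the normal equations give $C_V=C_V^0+O(\delta^2)$.

For $V=\{1,\dots,q\}$ we have $W_0C_V^0=0$. Replacing $i\in V$ by $q+j$ gives the matrix whose only nonzero entry is $1/G_{ij}$, in position $(j,i)$. These matrices are the vertices of a simplex of full dimension $q(p-q)$. For any $D$ in this simplex, a mixture of the corresponding $Z_V$ vanishes, so $\rho=O(\delta^4)$.

We claim that, for almost every $D$, no mixture of at most $q(p-q)$ matrices $Z_V$ vanishes. Since $\dim\mathcal K_V=|V|-q<p-q$, each $\Gamma_V$ is nonzero. Hence all $Z_V$ are nonzero for almost every $D$. Suppose that $\sum w_VZ_V=0$ with at most $q(p-q)$ terms and positive weights summing to one. There are two cases.

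- If $\sum w_V\Gamma_V$ is invertible, then $D=(\sum w_V\Gamma_V)^{-1}\sum w_V\Gamma_VW_0C_V^0$. For each of the finitely many supports, this is a smooth function of fewer than $q(p-q)$ parameters. Its values form a null set.
- Otherwise the spaces $W_0\mathcal K_V$ share a nonzero vector. As $W_0$ is injective on $\ker H$, the intersection of the sets $V$ supports a nonzero null vector of $H$, and so has more than $q$ elements. We may then use a single $C^0$ for all these $V$. Taking the inner product with $W_0C^0-D$ gives $\sum w_V\|Z_V\|_F^2=0$, a contradiction.

Fix such a $D$ in the simplex. Suppose that $\rho_{q(p-q)}/\delta^2\to0$ along a sequence $\delta\to0$, and pass to a convergent subsequence of minimizers. By (3), the weights of the candidates with $|V|<q$ tend to zero. The limit is then a vanishing mixture of at most $q(p-q)$ matrices $Z_V$, which is impossible.

Hence $\rho_{q(p-q)}\ge c\delta^2$ for small $\delta$. In particular no $b_m$ vanishes, so $\rho>0$ by (3). Dividing $\mu$ by $\sqrt q$ completes the proof. ∎

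### A.5 Proof of Proposition 1

(a) The Gram matrix of the $b_m$ and the vectors $\beta_m$ are continuous in $(\Sigma,\alpha)$, so regularity is an open property. They are also real analytic along line segments of pairs, because all matrices being inverted are uniformly positive definite on a segment. A polynomial in these quantities that is nonzero at one pair is therefore nonzero on an open dense set. We apply this fact twice.

First, Section A.3 gives a pair for which the $b_m$ have rank $N$ when $f=1$ and $\nu=0$. Replacing $\Sigma$ by $\Sigma/f$ gives the same Gram matrix under the density $f$. Adding $\nu$ adds a positive semidefinite matrix to it. Hence the rank is $N$ on an open dense set.

Second, fix a free $\mathcal S$, a set $V$, and a pair $(G,g)$ as in the definition of freeness. Take $\Sigma$ constant and block diagonal, with blocks $I$ on $V$ and $G$ on $V^c$, and take $\alpha=(0,G^{-1}g)$. Then $\beta_m=\beta_J(G,g)$ for $m=(J,V)$. Hence the columns of $T_\beta$ in block $V$ indexed by $\mathcal S$ are independent on an open dense set.

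Intersect these finitely many sets. On the intersection, the linear map $T_\beta v\mapsto b(v)$ is injective, since its image has dimension $N\ge\mathrm{rank}(T_\beta)$. Regularity follows.

(b) The examples of Section A.3 are saturated. By Lemma A.2 and continuity, saturation and the conclusions of Theorem 2, with a smaller $c$, persist under small uniform perturbations. Perturb to a regular pair by (a), approximate it uniformly by a smooth pair, and rescale $\alpha$. ∎

### A.6 Proof of Theorem 4

Let $\hat B$ have columns $\hat b_m$. Let $w$ be $\tilde w$ or $\hat w$, and let $d_m$ be $\mathrm{tr}(P_m\hat\Omega)$ or $\mathrm{tr}(P_m\Omega)$ accordingly. We work on events whose probabilities tend to one.

By (1), every linearly independent set of columns of $\hat B$ is indexed by a free set. By regularity and (A.2), the columns indexed by any nonempty free set have smallest singular value at least $c\sqrt n$. Thus $\hat B$ has rank $N$ and the same kernel as $\hat T$. In particular, $\hat Bv$ determines $\sum_mv_m$.

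We first control the penalty. Given $w'\in\mathcal H$, replace it by a solution of
$$\min\{d^\top v:v\ge0,\ \hat Bv=\hat Bw'\}.$$
This solution lies in $\mathcal H$ and has the same fit. Restrict the dual linear program to the column space of $\hat B$. It has an optimal vertex $\xi$, which satisfies $\hat B^\top\xi\le d$ and $\xi^\top\hat Bw'=d^\top w'$, and for which $N$ independent constraints are tight. Hence
$$\|\xi\|\le\lambda_n:=\frac{\|d\|}{c\sqrt n}=O_p\Big(\frac1{h\sqrt n}\Big)=o_p(1),$$
and
$$d^\top(w'-w)\le\xi^\top\hat B(w'-w)\le\lambda_n\|\hat\mu(w)-\hat\mu(w')\|.\tag{A.9}$$

Let $\hat\Pi$ project onto the span of the differences of the fits. Apply (A.1) and (A.9) with $w'$ equal to a minimizer $w^*$ of $L_n$, and maximize over $\|z\|$. This gives
$$\Delta_n(w)\le(\|\hat\Pi\boldsymbol\epsilon\|+\lambda_n)^2.\tag{A.10}$$

Let $g_k=b(v_k)$, $k=1,\dots,N-1$, be an orthonormal basis of the span of the differences $b_m-b_l$, where the entries of each $v_k$ sum to zero. Let $F$ have columns $n^{-1/2}\mathbf g_k$, and let $\hat F$ have columns $n^{-1/2}\hat Bv_k$. By (A.2), the law of large numbers, and the central limit theorem,
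$$\|\hat F-F\|=o_p(1),\qquad F^\top F\xrightarrow{p}I,\qquad\hat F^\top\boldsymbol\epsilon\xrightarrow{d}\mathcal N\{0,E(\epsilon^2gg^\top)\},\tag{A.11}$$
where $g=(g_1,\dots,g_{N-1})^\top$. The columns of $\hat F$ span the range of $\hat\Pi$, so $\|\hat\Pi\boldsymbol\epsilon\|^2=\|\hat F^\top\boldsymbol\epsilon\|^2+o_p(1)$. Since $E(\epsilon^2gg^\top)\preceq\bar\sigma^2I$, the first assertion follows from (A.10).

Now let the process be saturated. Apply Lemma A.2 to the vectors $n^{-1/2}\hat b_m$. It shows that $\hat\mu(w^*)$ is the projection of $\boldsymbol\mu$ on the affine hull of the fits, and that it can be represented with weights bounded away from zero. Consequently,
$$\Delta_n(v)=\|\hat\mu(v)-\hat\mu(w^*)\|^2\qquad\text{for all }v\in\mathcal H.\tag{A.12}$$

The projection of $Y$ on the same affine hull is $\hat\mu(w^*)+\hat\Pi\boldsymbol\epsilon$. Reaching it changes those weights by $O_p(n^{-1/2})$, so it equals $\hat\mu(w')$ for some $w'\in\mathcal H$. Choose $w'$ as in (A.9). Comparing the criterion at $w$ and $w'$ gives
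$$\|\hat\mu(w)-\hat\mu(w')\|^2\le2d^\top(w'-w),$$
and hence $\|\hat\mu(w)-\hat\mu(w')\|\le2\lambda_n$. By (A.12), $\Delta_n(w)=\|\hat\Pi\boldsymbol\epsilon\|^2+o_p(1)$. Now (A.11) gives (5). ∎

### A.7 Proof of Theorem 5

Under $\theta$, the mean vector is $\boldsymbol\mu_0+F\theta$. For given errors, $\hat b_m$ changes by $(I-P_m)F\theta$. This vector depends only on the design and has norm $O_p(1)$. Thus (A.2) and all of Section A.6 remain valid, which proves (5) under $\theta$.

The matrix $\hat F$ is observable, because the entries of each $v_k$ sum to zero. Define the estimator
$$\hat\theta=\hat F^\top\{\hat\mu(\bar w_n)-\boldsymbol\mu_0\}.$$
With probability tending to one, $\hat F^\top\{\hat\mu(w^*)-\boldsymbol\mu_0-F\theta\}=0$. By (A.11) and (A.12),
$$\Delta_n(\bar w_n)^{1/2}\ge\frac{\|\hat\theta-\hat F^\top F\theta\|}{\|\hat F\|}\ge\{1-o_p(1)\}\|\hat\theta-\theta\|-o_p(1).\tag{A.13}$$

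The data follow a normal linear regression of $y-\mu_0$ on $g$, with coefficient $\theta/\sqrt n$. This model is differentiable in quadratic mean and has information matrix $\sigma^{-2}I$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that, for every estimator sequence and every nonnegative function $\ell_0$ with convex symmetric sublevel sets,
$$\sup_\Theta\liminf_n\max_{\theta\in\Theta}E_\theta\,\ell_0(\hat\theta-\theta)\ge E\,\ell_0(\sigma Z),\qquad Z\sim\mathcal N(0,I_{N-1}),$$
where $\Theta$ ranges over finite sets.

For $0<a<1$, take
$$\ell_0(z)=\min\Big[a^{-1},\ \ell\big(\{(1-a)\|z\|-a\}_+^2\big)\Big].$$
By (A.13), $E_\theta\ell\{\Delta_n(\bar w_n)\}\ge E_\theta\ell_0(\hat\theta-\theta)-o(1)$ for each fixed $\theta$. Letting $a\downarrow0$ and using monotone convergence completes the proof. ∎
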